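# MEMORY IN SEQUENTIAL COMPOUND ESTIMATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that one estimation problem, the component problem, is met repeatedly. Its observation has distribution $P_\theta$, parameters and actions lie in a compact interval $\Omega\subset[-\beta,\beta]$, and the loss is squared error. We write $Pf$ for the integral of $f$ under $P$, so a rule $a$ has risk $R(\theta,a)=P_\theta(a-\theta)^2$. For a prior $G$, let $P_G$ be the mixture, $\psi_G$ the Bayes response (the posterior mean), and $R(G)$ the Bayes envelope. The excess risk of $a$ is

$$\mathcal E(G,a)=\textstyle\int R(\theta,a)\,G(d\theta)-R(G)=P_G(a-\psi_G)^2. \tag{1.1}$$

In the sequential compound problem an arbitrary sequence $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ is fixed in advance, the $X_i\sim P_{\theta_i}$ are independent, and the $i$th action $\varphi_i$ may depend on $X_1,\dots,X_i$. With $G_n$ the empirical distribution of $\theta_1,\dots,\theta_n$, the modified regret is

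$$D_n(\boldsymbol\theta,\boldsymbol\varphi)=n^{-1}\textstyle\sum_1^nE(\varphi_i-\theta_i)^2-R(G_n). \tag{1.2}$$

Gilliland (1968) treats two extremes. His inequality (1.4) shows that in a non-trivial problem the simple procedures, which retain nothing of the past, have maximum regret bounded away from zero; see also Samuel (1965). He then proves the rate $O(n^{-1/2})$, in certain discrete exponential families, for a version of the procedure of Robbins (1956), which retains the whole frequency table. The subject of this paper is how much of the past has to be retained.

We say that $\boldsymbol\varphi$ has *memory* $b$ if $\varphi_i=\varphi_i(Z_{i-1},X_i)$, where the states $Z_i$ range over a set of at most $e^b$ points, $Z_0$ is independent of the data, and $Z_i$ is drawn from a distribution depending only on $(i,Z_{i-1},X_i)$. Randomization is free, but a random outcome can be used later only if it is stored. Memory zero gives the simple procedures. Let $b(\epsilon,n)$ be the least memory with which $\sup_{\boldsymbol\theta}D_n\le\epsilon$ can be achieved.

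We compare this with the cost of merely naming a good rule when the prior is known. Let $H(\epsilon)$ be the logarithm of the length of the shortest list of rules which contains, for every prior $G$, a rule with $\mathcal E(G,a)\le\epsilon$. Throughout, $L=\log(1/\epsilon)$.

Our main result is that learning against an arbitrary sequence costs essentially no more memory than this, and at most a polylogarithmic factor in the number of observations. Consider the families $p_\theta(x)=\theta^xh(\theta)g(x)$, $0\le\theta\le\beta$, with $g>0$, $\beta$ less than the radius of convergence, and $g(x)/g(x+1)$ of at most polynomial growth. For these we prove

$$b(\epsilon,n)=H(\epsilon)+O(L\log L)\qquad\text{uniformly in } n\ge L^C/\epsilon, \tag{1.3}$$

where $C$ depends on the family. For the normal family with bounded mean the same holds with remainder $O(L^{3/2}\log L)$. For bounded Poisson or normal means we show that $H(\epsilon)\sim L^2/(4\log L)$. In these two families it follows that the minimax regret $V(n,b)$ at stage $n$ with memory $b$ satisfies

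$$\log(1/V(n,b))\sim\min\{\log n,\ (2b\log b)^{1/2}\}\qquad(n,b\to\infty). \tag{1.4}$$

Since Hannan (1957), the usual way to obtain small regret has been to imitate the Bayes response $\psi_i=\psi_{G_i}$. We measure the error of imitation by

$$T_n(\boldsymbol\theta,\boldsymbol\varphi)=n^{-1}\textstyle\sum_1^nE(\varphi_i-\psi_i(X_i))^2. \tag{1.5}$$

Our second result is that imitation is more expensive. For bounded Poisson or normal means and $n\ge1/\epsilon$, any procedure with $\sup_{\boldsymbol\theta}T_n\le\epsilon$ needs memory $(2-o(1))H(\epsilon)$. In the Poisson case the frequency table attains the factor 2 for $\epsilon$ of order $n^{-1}\log^4n$.

Work on rates, such as Susarla (1974) and Polyanskiy and Wu (2021), does not restrict memory. Favaro and Fortini (2024) study a recursive empirical Bayes procedure for streaming Poisson data. Inference with finite memory from identically distributed observations goes back to Cover (1969) and Hellman and Cover (1970); for estimation see Leighton and Rivest (1986). The closest results for arbitrary sequences are those of Meron and Feder (2004) and Dar and Feder (2014) on finite-state prediction of an observed scalar sequence, and those of Srinivas, Woodruff, Xu and Zhou (2022) and Peng and Rubinstein (2023) on prediction with unstructured lists of experts. The last of these obtain polylogarithmic memory at a horizon polynomial in the number of experts. For Poisson or normal means that number is $e^{H(\epsilon)}$, which exceeds every power of $1/\epsilon$. We know of no earlier determination of the memory needed in a compound problem with a continuum of unobserved parameters.

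Our procedure uses several known devices: gradient steps for strongly convex losses (Hazan, Agarwal and Kale (2007)), random choice of a coordinate (Nesterov (2012)), and the approximate counters of Morris (1978). Such counters were used to set step sizes by Golovin, Sculley, McMahan and Young (2013). The additional idea is to follow one coordinate through a long stretch of stages and to overreact in it. Neglecting the other coordinates is costly when the parameters drift, but the overreaction then earns the cost back. The lower bound for (1.5) uses the information measure which Braverman, Garg and Woodruff (2020) introduced for the coin problem. We need their type of bound with a sharp constant, and prove it as Lemma 3.3.

Section 2 gives bounds on $b(\epsilon,n)$ under general conditions, and Section 3 applies them.

**2. Squared error loss.** The letters $C,c$ denote positive constants which depend only on the component problem and on the constants in our assumptions. They may change between appearances. We take $\epsilon$ sufficiently small and $N$ sufficiently large, and put $\Lambda=\log N$. Square brackets around a condition denote its indicator.

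Suppose we are given sets $B_1,\dots,B_k$, functions $e_j,s_j$ $(1\le j\le K)$, an assignment to each $j$ of one of the sets, called $B(j)$, and a subspace $\mathcal U\subset\mathbb R^K$ of dimension at most $k$. Let $k,K\le A\le\Lambda^C$, and put

$$a_u=\textstyle\sum_ju_je_j,\qquad \mathcal C=\mathcal U\cap[-A,A]^K .$$

We use the following conditions, for all $\theta\in\Omega$.

(C1) $|e_j(x)|\le[x\in B(j)]$, $\ |s_j|\le A$, $\ P_\theta s_j=\theta P_\theta e_j$, and $P_\theta s_j^2\le AP_\theta(B(j))$.

(C2) $\sum_jP_\theta(B(j))v_j^2\le AP_\theta a_v^2$ for all $v\in\mathbb R^K$.

(C3) For each prior $G$ there is $u(G)\in\mathcal C$ with $\mathcal E(G,a_{u(G)})\le1/N$.

The functions $a_u$ may take values outside $\Omega$. Truncating them to $\Omega$ can only reduce their risk.

THEOREM 2.1. *Assume* (C1) *and* (C2), *and let $\mathcal N\subset\mathcal C$ be finite and non-empty. There is a procedure with memory $\log|\mathcal N|+O(k\log\Lambda+\Lambda)$ such that, for all $\boldsymbol\theta$, $t\le N$ and $u^*\in\mathcal N$,*

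$$\textstyle\sum_1^t\{E(\varphi_i-\theta_i)^2-R(\theta_i,a_{u^*})\}\le\Lambda^C. \tag{2.1}$$

PROOF. Set

$$\tau=16K^2,\qquad m=3A\tau,\qquad W=\lceil8km\Lambda\rceil,\qquad\kappa=576W^2 .$$

Each of these is at most $\Lambda^C$. For weights $\sigma_j$ write $\|v\|_\sigma^2=\sum\sigma_jv_j^2$. We first need a way to store a vector with an error that is small relative to its distance from $\mathcal N$.

LEMMA 2.1. *If $1\le\sigma_j\le2N^3$ for all $j$, there is a map $Q_\sigma:\mathbb R^K\to\mathcal C$ with at most $C\Lambda|\mathcal N|(3\kappa)^k$ values such that, for all $z\in\mathbb R^K$ and $u^*\in\mathcal N$,*

$$1+\|Q_\sigma z-u^*\|_\sigma^2\le(1+2/\kappa)^2(1+\|z-u^*\|_\sigma^2).$$

PROOF. The diameter of $\mathcal C$ is at most $N^2$. For each point of $\mathcal N$ and each power of two $\rho\in[1,2N^2]$, take a maximal $(\rho/\kappa)$-separated subset of the points of $\mathcal C$ within distance $\rho$ of it. By comparison of volumes in $\mathcal U$, each subset has at most $(3\kappa)^k$ points.

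To define $Q_\sigma z$, project $z$ on the convex set $\mathcal C$ and move to a nearest point in the union of these subsets. The projection does not increase the distance from $u^*$. If that distance is then $d$, the second move has length at most $\max(1,2d)/\kappa\le2(1+d^2)^{1/2}/\kappa$. This proves the lemma.

*The procedure.* The state consists of a counter $\sigma_B$ for each of the $k$ sets, a vector $u$, an index $\xi$, and a number $y$. Write $\sigma_j=\sigma_{B(j)}$, and let $\mathbf 1_j$ be the $j$th unit vector. Initially all counters equal 1, $u=Q_\sigma0$, $y=0$, and $\xi$ is uniform on $\{1,\dots,K\}$. On observing $X$, do the following.

1. Take the action $a_u(X)+2Ky\,e_\xi(X)$, truncated to $\Omega$.
2. Compute $q=2(a_u(X)e_\xi(X)-s_\xi(X))$ and round it toward zero to a multiple $\hat q$ of $N^{-3}$. Replace $y$ by $y'=y-K\hat q/(2\tau\sigma_\xi)$.
3. Each counter whose set contains $X$ *rings*, independently, with probability $1/\sigma_B$. A counter which rings is multiplied by $1+1/m$.
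4. If any counter rang, replace $u$ by $Q_\sigma(u+y'\mathbf 1_\xi)$, using the new counters. Then reset $y$ to 0 and draw a fresh uniform $\xi$.

Once a counter exceeds $N^3$ the procedure halts, and thereafter takes a fixed action.

Call the stretches of stages separated by executions of step 4 *windows*. Each counter rings at most $1+6m\Lambda$ times, so there are at most $W$ windows, and the counters need memory $O(k\log\Lambda)$. Given the counters, $u$ lies in the range of $Q_\sigma$. The number $y$ is determined by $\sigma_\xi$ and the sum of the $\hat q$ in the current window. Since $|q|\le4A^2$, this sum needs memory $O(\Lambda)$. Hence the total memory is as stated.

A counter grows by at most $1/m$ per stage in expectation, so the probability of halting is at most $k/N^2$. The stages after halting therefore contribute at most 1 to (2.1). All sums below run over the other stages $i\le t$. The symbols $u,\xi,y,\sigma$ denote values at the start of the stage, and $v=u-u^*$.

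*Reduction to a linear term.* Put $\ell_i(u)=a_u(X_i)^2-2\sum_ju_js_j(X_i)$. By (C1), $E\ell_i(u)=R(\theta_i,a_u)-\theta_i^2$ for fixed $u$. It thus suffices to bound the expected sum of

$$\ell_i(u+2Ky\mathbf 1_\xi)-\ell_i(u^*)=\langle\nabla\ell_i(u),v\rangle-a_v(X_i)^2+2Kyq+4K^2y^2e_\xi(X_i)^2. \tag{2.2}$$

The windows and the halting time depend only on the observations and the rings. Conditionally on these, the current $\xi$ is uniform and independent of the current $u$. Since $q=\partial_\xi\ell_i(u)$, the first term on the right of (2.2) may be replaced in expectation by $Kqv_\xi$. Replacing $q$ by $\hat q$ then changes the sum by at most 1, because $|v_\xi|\le2A$ and $|y|\le NA^2$. So the expected sum of (2.2) is at most

$$1+E\textstyle\sum K\hat q(v_\xi+2y)-E\sum a_v(X_i)^2+4K^2E\sum y^2[X_i\in B(\xi)]. \tag{2.3}$$

*A bound along each path.* Consider the $w$th window. Let $\bar y$ be the last value of $y'$ in it and $\sigma^+$ the counters at its end. Define

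$$Y_w=\sigma_\xi\bar y^2,\qquad\Gamma_w=\textstyle\sum_j(\sigma_j^+-\sigma_j)v_j^2,$$

$$\Delta_w^2=1+\|v\|_\sigma^2,\qquad\tilde\Delta_w^2=1+\|v+\bar y\mathbf 1_\xi\|_{\sigma^+}^2,$$

and put $Y=\sum Y_w$, $\Gamma=\sum\Gamma_w$. Step 2 changes $\tau\sigma_\xi(2v_\xi y+2y^2)$ by exactly $-K\hat q(v_\xi+2y)+\hat q^2/(32\sigma_\xi)$. Summing over the window gives

$$\begin{aligned}\textstyle\sum\{K\hat q(v_\xi+2y)-\hat q^2/(32\sigma_\xi)\}&=\tau(\|v\|_\sigma^2-\|v+\bar y\mathbf 1_\xi\|_\sigma^2-Y_w)\\&\le\tau(\Delta_w^2-\tilde\Delta_w^2+2\Gamma_w-\tfrac34Y_w).\end{aligned} \tag{2.4}$$

The inequality holds because passing from $\sigma$ to $\sigma^+$ adds at most $2\Gamma_w+2Y_w/m$ to the second squared norm, and $m\ge8$.

The triangle inequality and Lemma 2.1 give

$$\tilde\Delta_w\le\Delta_w+\Gamma_w^{1/2}+(2Y_w)^{1/2},\qquad\Delta_{w+1}\le(1+2/\kappa)\tilde\Delta_w .$$

Since $(1+2/\kappa)^{2W}\le3$, iteration and the Schwarz inequality yield $\tilde\Delta_w^2\le9W(\Delta_1^2+\Gamma+2Y)$ for every $w$. Consequently

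$$\textstyle\sum_w(\Delta_{w+1}^2-\tilde\Delta_w^2)\le(8/\kappa)\sum_w\tilde\Delta_w^2\le\frac18(\Delta_1^2+\Gamma+2Y).$$

Adding (2.4) over the windows, we obtain

$$\textstyle\sum K\hat q(v_\xi+2y)\le\tau(2\Delta_1^2+3\Gamma-\tfrac12Y)+\sum q^2/(32\sigma_\xi). \tag{2.5}$$

*Expectations.* At stage $i$ the conditional expected increase of $\sigma_j$ is $P_{\theta_i}(B(j))/m$. By (C2) and the choice of $m$,

$$3\tau E\Gamma\le E\textstyle\sum a_v(X_i)^2. \tag{2.6}$$

If $X_i\in B(\xi)$, then with probability at least $1/\sigma_\xi$ the window ends and contributes $\sigma_\xi y'^2$ to $Y$. Using $y'^2\ge\frac12y^2-(y'-y)^2$ and $\sigma_\xi\ge1$, we get

$$\tfrac12\tau EY\ge4K^2E\textstyle\sum y^2[X_i\in B(\xi)]-E\sum q^2/(128\sigma_\xi). \tag{2.7}$$

By (2.5)–(2.7), the quantity (2.3) is at most $1+2\tau\Delta_1^2+E\sum q^2/\sigma_\xi$. Here $\Delta_1^2\le1+4A^3$. By (C1), the conditional mean of $q^2$ is at most $16A^4P_{\theta_i}(B(\xi))$. Finally, $E\sum P_{\theta_i}(B(\xi))/\sigma_\xi$ is the expected number of stages at which the counter of $B(\xi)$ rings, and so is at most $W$. This proves (2.1).

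THEOREM 2.2. *Suppose that $\theta\mapsto P_\theta$ is Lipschitz in total variation, and that for every large $N$ conditions* (C1)–(C3) *can be met with $k=O(\Lambda^\alpha)$, where $\alpha\ge1$.*

(a) *For every $n$, $b(\epsilon,n)\ge H(\epsilon)-CL^\alpha\log L$.*

(b) *There is one procedure, with memory at most $H(\epsilon)+CL^\alpha\log L$, for which $D_n(\boldsymbol\theta,\boldsymbol\varphi)\le\epsilon$ for all $\boldsymbol\theta$ and all $n\ge L^C/\epsilon$.*

PROOF. Take $N=\lceil L^{C'}/\epsilon\rceil$, with $C'$ so large that $N\ge8/\epsilon$ and the right side of (2.1) is at most $N\epsilon/4$. Then $\Lambda\sim L$.

LEMMA 2.2. *There is $\mathcal N\subset\mathcal C$ with $\log|\mathcal N|\le H(3\epsilon)+O(k\log\Lambda)$ such that $\min_{u\in\mathcal N}\mathcal E(G,a_u)\le\epsilon/2$ for every $G$.*

PROOF. Put $\|v\|_G^2=\sum_j(P_G(B(j))+N^{-2})v_j^2$. If $v$ is a difference of two points of $\mathcal C$, the Schwarz inequality and (C2) give

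$$A^{-1}P_Ga_v^2\le\|v\|_G^2\le AP_Ga_v^2+1/N. \tag{2.8}$$

Take a shortest list of rules for accuracy $3\epsilon$. Classify each prior by the first rule of the list which serves it, and by the dyadic intervals containing the $k$ numbers $P_G(B_l)+N^{-2}$. There are at most $e^{H(3\epsilon)}(4\Lambda)^k$ classes. Within a class the squared norms $\|\cdot\|_G^2$ agree up to a factor 2.

Let $G,G'$ belong to a class with rule $a$, and put $\bar G=(G+G')/2$. Since $\mathcal E(\cdot,a)$ is convex, $\mathcal E(\bar G,a)\le3\epsilon$. Also $P_G\le2P_{\bar G}$. Hence consecutive members of the chain

$$a_{u(G)},\quad\psi_G,\quad a,\quad\psi_{\bar G},\quad a_{u(\bar G)}$$

are within $(6\epsilon)^{1/2}$ in $L^2(P_G)$. By (2.8), $\|u(G)-u(\bar G)\|_G^2\le CA\epsilon$, and the same is true with $G'$ in place of $G$.

Thus the vectors $u(G)$ of one class form a subset of $\mathcal U$ of diameter at most $C(A\epsilon)^{1/2}$, in the norm of any fixed member. A maximal $(\epsilon/16A)^{1/2}$-separated subset has at most $(CA)^k$ points. Let $\mathcal N$ be the union of these subsets over the classes. By (2.8) and (C3), each $G$ has some $u\in\mathcal N$ with $\mathcal E(G,a_u)\le2/N+\epsilon/4\le\epsilon/2$. The lemma follows.

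For (b), apply Theorem 2.1 to this $\mathcal N$ and restart after every $N$ stages. Take $u^*\in\mathcal N$ to serve $G_n$. For $n\ge N$ there are at most $2n/N$ runs, so $D_n\le\epsilon/2+\epsilon/2$.

For (a), let $\boldsymbol\varphi$ have memory $b$ and $\sup_{\boldsymbol\theta}D_n\le\epsilon$. Draw the $\theta_i$ independently from $G$. As in (1.7) of Gilliland (1968), the inequality $ER(G_n)\le R(G)$ gives

$$n^{-1}\textstyle\sum_1^nE\,\mathcal E(G,\varphi_i(Z_{i-1},\cdot))\le\epsilon. \tag{2.9}$$

So for each $G$, at least half of the stages $i$ have a state $z$ with $\mathcal E(G,\varphi_i(z,\cdot))\le2\epsilon$.

By the Lipschitz assumption, moving mass to a grid of mesh $c\epsilon$ and rounding the weights produces a set of $\exp(O(L/\epsilon))$ priors which approximates every $\mathcal E(G,\cdot)$ within $\epsilon$, uniformly over $\Omega$-valued rules. Choose stages successively, each serving at least half of the members of this set not yet served. Then $O(L/\epsilon)$ stages serve all of them. Each stage has at most $e^b$ rules, so $H(3\epsilon)\le b+O(L)$. Lemma 2.2 gives $H(\epsilon)\le H(3\epsilon)+O(k\log\Lambda)$, and (a) follows.

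**3. Some discrete exponential families and the normal family.**

3.1. *Introduction.* We consider two kinds of component problem, each with $0<\beta<\infty$.

(D) $\Omega=[0,\beta]$ and $p_\theta(x)=\theta^xh(\theta)g(x)$ for $x=0,1,\dots$, where $g>0$, the series $\sum g(x)z^x$ has radius of convergence greater than $\beta$, and $r(x)=g(x)/g(x+1)$ is bounded by a polynomial.

(N) $\Omega=[-\beta,\beta]$ and $P_\theta=N(\theta,1)$.

Condition (D) consists of Gilliland's (A1) and (A2$^+$) together with the bound on $r$. It covers the Poisson family, and the negative binomial family with $\beta<1$. Under (D), with $f_G=\int p_\theta\,dG$, we have $\psi_G(x)=r(x)f_G(x+1)/f_G(x)$, where $0/0=0$.

PROPOSITION 3.1. *The hypotheses of Theorem 2.2 hold with $\alpha=1$ under* (D) *and with $\alpha=3/2$ under* (N).

PROOF. In both cases $\partial p_\theta/\partial\theta$ is bounded in $L^1$, which gives the Lipschitz property.

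Under (D), $\sup_\theta P_\theta(X\ge k)$ decreases geometrically in $k$. Take $k=K=\lceil C\Lambda\rceil$ and $\mathcal U=\mathbb R^K$. For $0\le j<k$ put

$$B(j)=\{j\},\qquad e_j(x)=[x=j],\qquad s_j(x)=r(j)[x=j+1],\qquad u_j(G)=\psi_G(j).$$

Then $P_\theta s_j=\theta p_\theta(j)$ and $P_\theta s_j^2=\theta r(j)p_\theta(j)$, and (C1)–(C3) follow.

Under (N) we use classical facts about polynomials $v$ of degree at most $\nu$ on an interval $I$:

$$\sup_I|v'|\le2\nu^2|I|^{-1}\sup_I|v|,\qquad\sup_Iv^2\le(\nu+1)^2|I|^{-1}\textstyle\int_Iv^2. \tag{3.1}$$

We also use that interpolation at the $\nu+1$ Chebyshev points, endpoints included, has norm at most $\lambda=O(\log\nu)$, and converges geometrically and uniformly for functions analytic and uniformly bounded on a fixed complex neighborhood of $I$ (Trefethen (2013), Theorems 15.2 and 8.2).

Let $M=\lceil C\Lambda^{1/2}\rceil$ and $\nu=\lceil C\Lambda\rceil$. Divide $[-M,M]$ into cells of length $1/M$, each with its Chebyshev points. For each such point other than $\pm M$, let $e_j$ be the continuous function which is of degree at most $\nu$ on each cell, equals $1/\lambda$ at that point, and vanishes at the other points and outside $[-M,M]$. Its support lies in a union $B(j)$ of two adjacent cells, and there are $O(\Lambda)$ such unions.

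Put $s_j(x)=xe_j(x)-e_j'(x)$. Integration by parts (Stein (1981)) and (3.1) give (C1). The density $p_\theta$ varies by a bounded factor on each $B(j)$, so (3.1) also gives $P_\theta(B(j))v_j^2\le C\lambda^2\nu^2P_\theta a_v^2$. Summing over $j$ gives (C2).

Let $\mathcal U$ consist of those $u$ for which $a_u$ is a single polynomial between consecutive integers. Its dimension is at most $2M\nu=O(\Lambda^{3/2})$. The function

$$\psi_G(z)=\textstyle\int\theta e^{\theta z-\theta^2/2}dG\big/\int e^{\theta z-\theta^2/2}dG$$

is analytic and bounded by $\beta/\cos1$ for $|\operatorname{Im}z|\le1/\beta$, as one sees from the real part of the denominator. Interpolate it with degree $\nu$ on each unit interval of $[-M+1,M-1]$, and continue linearly to zero at $\pm M$. The result has coefficients $O(\lambda)$ and excess risk at most $Ce^{-c\nu}+CP_G(|X|>M-1)\le1/N$. This is (C3).

3.2. *Bounds for the memory.* We now specialize to the Poisson, negative binomial and normal families. Put $\theta^*=\beta$ in the first two cases. In the normal case put $\theta^*=0$ and $h\equiv1$. Let $w_j=1$ for the negative binomial family and $w_j=j!$ for the other two. Write $\mu_j(G)=\int\theta^jh(\theta)\,dG$. The next two lemmas show that a good rule determines these moments, and that they can be varied independently.

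LEMMA 3.1. *There are functionals $\hat\mu_j$ such that, for all priors $G$, all $\Omega$-valued rules $a$ and all $j\ge1$,*

$$(\hat\mu_j(a)-\mu_j(G))^2\le C^jw_jP_{\theta^*}(a-\psi_G)^2 .$$

PROOF. Write $\psi=\psi_G$ and $\delta=P_{\theta^*}(a-\psi)^2$. Since $|\mu_j|\le C^j$, it suffices to find functionals $\Pi_j$ and $\Pi\ge c$ with $\mu_j(G)=\Pi_j(\psi)/\Pi(\psi)$ and

$$|\Pi_j(a)-\Pi_j(\psi)|\le C^j(w_j\delta)^{1/2},\qquad|\Pi(a)-\Pi(\psi)|\le C\delta^{1/2}. \tag{3.2}$$

In the discrete cases $\mu_{x+1}=\psi(x)\mu_x$ and $\sum g(x)\mu_x=1$. Take $\Pi_j(a)=\prod_{x<j}a(x)$ and $\Pi=\sum_{j\ge0}g(j)\Pi_j\ge g(0)$. Then

$$|\Pi_j(a)-\Pi_j(\psi)|\le\beta^{j-1}\textstyle\sum_{x<j}|a(x)-\psi(x)|.$$

Both parts of (3.2) follow from the Schwarz inequality, the second because $P_\beta(X>x)\le Cp_\beta(x)$.

In the normal case let $F_a$ be the primitive of $a$ with $P_0F_a=0$, so that $|F_a(x)|\le\beta(|x|+1)$. The density $dP_G/dP_0$ is proportional to $\exp F_\psi$, and the Hermite polynomials satisfy $P_\theta\mathrm{He}_j=\theta^j$. Take $\Pi_j(a)=P_0(\mathrm{He}_j\exp F_a)$ and $\Pi=\Pi_0\ge1$. The Gaussian Poincaré inequality gives $P_0(F_a-F_\psi)^2\le\delta$. Hypercontractivity gives $(P_0\mathrm{He}_j^4)^{1/4}\le(3^jj!)^{1/2}$ (Janson (1997), Theorem 5.10). Since

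$$|\exp F_a-\exp F_\psi|\le|F_a-F_\psi|\,e^{\beta(|x|+1)},$$

Hölder's inequality yields (3.2).

LEMMA 3.2. *For each $J\ge1$ there are $\eta\ge C^{-J}$ and priors $G^u$, $u\in[-1,1]^J$, with $\mu_j(G^u)=\mu_j(G^0)+\eta u_j$ for $1\le j\le J$.*

PROOF. Let $t_l=l\beta/J$ for $0\le l\le J$, with Lagrange polynomials $\sum_j\lambda_{lj}t^j$. Then

$$\textstyle\sum_j|\lambda_{lj}|\le(1+\beta)^J(J/\beta)^J/(l!\,(J-l)!)\le C^J .$$

Start from the uniform distribution on the $t_l$. Add the signed mass $\eta\sum_{j\ge1}\lambda_{lj}u_j/h(t_l)$ at each $t_l$ with $l\ge1$, and compensate at $t_0=0$. The moments are as required, and all masses are non-negative for a suitable $\eta\ge C^{-J}$.

We shall use repeatedly the following consequence of Stirling's formula. For fixed $a>0$,

$$\textstyle\sum_{j\ge1}\log^+(a^je^L/j!)\sim L^2/(2\log L). \tag{3.3}$$

The same asymptotics hold if the sum stops at $\lfloor L/\log L\rfloor$, or if $e^L$ is replaced by $e^{L+o(L)}$.

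PROPOSITION 3.2. *For the Poisson and normal families, $H(\epsilon)\sim L^2/(4\log L)$. For the negative binomial family, $cL^2\le H(\epsilon)\le CL^2$.*

PROOF. Consider the priors which mix $G^u$ equally with a point mass at $\theta^*$. By Lemmas 3.1 and 3.2, the $u$ for which a given rule has excess risk at most $\epsilon$ lie in a box with sides $C^J(w_j\epsilon)^{1/2}$. Comparison of volumes gives

$$H(\epsilon)\ge\tfrac12\textstyle\sum_1^J\log(1/(w_j\epsilon))-O(J^2).$$

The lower bounds follow with $J=\lfloor L/\log L\rfloor$ and $J=\lfloor cL\rfloor$ respectively.

For the negative binomial upper bound, round the first $O(L)$ values of $\psi_G$ to multiples of $\epsilon$. For the Poisson family we have $f_G(x)\le\beta^x/x!$, so it suffices to locate each $\psi_G(x)$ in an interval of length $(\epsilon\,x!\,(2\beta)^{-x}/2)^{1/2}$. Now apply (3.3).

In the normal case, $P_G$ and $\int\theta P_\theta\,dG$ have $P_0$-densities $\sum\mu_j\mathrm{He}_j/j!$ and $\sum\mu_{j+1}\mathrm{He}_j/j!$, and $\psi_G$ is the ratio of the second to the first. Suppose that

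$$(\mu_j(G)-\mu_j(G'))^2\le\delta\,2^{-j}(j-1)!\qquad(j\ge1).$$

Then each density for $G$ is within $\delta^{1/2}$ in $L^2(P_0)$ of its counterpart for $G'$. On $|x|\le CL^{1/2}$ we have $dP_G/dP_0\ge\exp(-O(L^{1/2}))$, and the remaining $x$ contribute at most $\epsilon/2$ to any excess risk. Hence $\mathcal E(G,\psi_{G'})\le\delta\exp(O(L^{1/2}))+\epsilon/2$. This is at most $\epsilon$ for some $\delta=e^{-L-o(L)}$. Partition each range $[-\beta^j,\beta^j]$ accordingly, choose one prior in each occupied cell of the product partition, and apply (3.3).

We turn to the cost of imitating the Bayes response. Below, $I$ denotes mutual information and Ent denotes Shannon entropy.

LEMMA 3.3. *Let $S_0$ be square integrable, let $\zeta_1,\dots,\zeta_m$ be fair signs, and let $V_0,\dots,V_m$ be finite-valued. Suppose that $\zeta_s$ is independent of the past $(S_0,\zeta_1,\dots,\zeta_{s-1},V_0,\dots,V_{s-1})$, and that the law of $V_s$ given this past and $\zeta_s$ depends only on $(V_{s-1},\zeta_s)$. Put $S_t=S_0+\zeta_1+\dots+\zeta_t$. If $E(S_m-E(S_m|V_m))^2\le\rho^3m$, where $0<\rho\le1/6$, then*

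$$m^{-1}\textstyle\sum_{t=0}^{m-1}\sum_{s=1}^tI(\zeta_s;V_t\mid V_{s-1})\ge\frac12\{(1-6\rho)\log m-1\}.$$

PROOF. Put $\hat S_t=E(S_t|V_t)$ and $d_t=E(S_t-\hat S_t)^2$. For $1\le l\le t$ let

$$R_{t,l}=\zeta_{t-l+1}+\dots+\zeta_t-(\hat S_t-\hat S_{t-l}).$$

Given $V_{t-l}$, this is independent of $S_{t-l}-\hat S_{t-l}$, and the two add to $S_t-\hat S_t$. Hence $ER_{t,l}^2=d_t-d_{t-l}$.

Call $t$ bad if $d_t-d_{t-l}>\rho^2l$ for some $l$. Working down from the largest bad $t$, cover the bad points by disjoint intervals $(t-l,t]$ with this property. Their total length is at most $d_m/\rho^2\le\rho m$.

Fix a $t$ which is not bad. For $s=t-l+1$ put $c_l=E\zeta_s\hat S_t$ and $F=(\hat S_t-\hat S_{s-1})/l$. Since $ER_{t,l}^2\le\rho^2l$,

$$c_1+\dots+c_l\ge(1-\rho)l,\qquad EF^2\le(1+\rho)^2/l .$$

Pinsker's inequality gives

$$2I(\zeta_s;V_t\mid V_{s-1})\ge E\{E(\zeta_s|V_t,V_{s-1})\}^2\ge2E\zeta_sF-EF^2\ge(2c_l-(1+\rho)^2)/l .$$

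On summing by parts over $l$, the total is at least $(1-5\rho)\sum_1^tl^{-1}\ge(1-5\rho)\log(t+1)$. The sum of $\log(t+1)$ over those $t<m$ which are not bad is at least $m\{(1-\rho)\log m-1\}$, and the lemma follows.

PROPOSITION 3.3. *For the Poisson and normal families, if $n\ge1/\epsilon$ and $\sup_{\boldsymbol\theta}T_n(\boldsymbol\theta,\boldsymbol\varphi)\le\epsilon$, then the memory $b$ of $\boldsymbol\varphi$ is at least $(1-o(1))L^2/(2\log L)$, uniformly in $n$.*

PROOF. Let $J=\lfloor L/\log L\rfloor$, $n_0=\lfloor n/3\rfloor$, and

$$m_j=\lfloor(L^3C_1^J\,j!\,\epsilon)^{-1}\rfloor,\qquad1\le j\le J,$$

with $C_1$ a large constant. We use only those $j$ for which $m_j\ge1$. For these, $l_j=\lfloor n_0/(Jm_j)\rfloor\ge1$, and (3.3) gives

$$\textstyle\sum_j\log m_j\sim L^2/(2\log L). \tag{3.4}$$

Let $U$ be uniform on $[-1,1]^J$ and let the $\zeta_{js}$, $1\le s\le m_j$, be fair signs, all independent. Given these, generate independent parameters in three phases.

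1. Draw $n_0$ parameters from $G^U$.
2. For each pair $(j,s)$ draw a block of $l_j$ consecutive parameters from $G^{\zeta_{js}\mathbf 1_j}$. Order the blocks by $s/m_j$, breaking ties by $j$.
3. Set the remaining parameters, at least $n/3$ in number, equal to $\theta^*$.

Some stage $i$ of the third phase has $E\,P_{\theta^*}(\varphi_i(Z_{i-1},\cdot)-\psi_i)^2\le3\epsilon$. By Lemma 3.1, $i\mu_j(G_i)$ can be estimated from $Z_{i-1}$ with mean square error at most $C^Jn^2j!\,\epsilon$.

Given $U$ and the signs, $i\mu_j(G_i)$ has variance at most $C^Jn\le C^Jn^2\epsilon$. Its conditional mean is a known constant plus $\eta l_jS^{(j)}$, where

$$S^{(j)}=(n_0/l_j)U_j+\textstyle\sum_s\zeta_{js}.$$

Since $n/l_j\le CJm_j$, it follows that $S^{(j)}$ can be estimated from $Z_{i-1}$ with mean square error at most

$$C^Jj!\,\epsilon\,m_j^2\le m_j/L^3, \tag{3.5}$$

provided $C_1$ is large enough. In particular $U_j$ can be estimated with mean square error at most $4/m_j$. The $U_j$ are independent, and the normal law maximizes entropy for a given variance, so

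$$I(U;Z_{i-1})\ge\textstyle\sum_j(\frac12\log m_j-C). \tag{3.6}$$

For $s<m_j$ let $V^{(j)}_s$ be the state just before block $(j,s+1)$, and let $V^{(j)}_{m_j}=Z_{i-1}$. The blocks with other labels act as independent randomization. Hence, by (3.5), Lemma 3.3 applies to this chain with $\rho=1/L$.

Fix $\omega\in(0,1)$. Let $Z'$ be the state after the first phase, and $Z^\omega$ the state after all blocks with $s/m_j\le\omega$. The states between blocks form a Markov chain. If one of these blocks has sign $\zeta$ and carries the state from $Z^-$ to $Z^+$, then

$$I(\zeta;Z^\omega\mid Z^-)\le I(\zeta,Z^+;Z^\omega\mid Z^-)=\mathrm{Ent}(Z^\omega|Z^-)-\mathrm{Ent}(Z^\omega|Z^+).$$

The right sides add to $\mathrm{Ent}(Z^\omega|Z')$. Put $t_j=\lfloor\omega m_j\rfloor$. The state $V^{(j)}_{t_j}$ occurs no earlier than $Z^\omega$, so the data processing inequality gives

$$\begin{aligned}b\ge\mathrm{Ent}(Z^\omega)&=I(Z';Z^\omega)+\mathrm{Ent}(Z^\omega|Z')\\&\ge I(U;Z_{i-1})+\textstyle\sum_j\sum_{s\le t_j}I(\zeta_{js};V^{(j)}_{t_j}\mid V^{(j)}_{s-1}).\end{aligned}$$

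Integrate over $\omega$, which makes each $t_j$ uniform on $\{0,\dots,m_j-1\}$. Since $\log m_j\le L$, Lemma 3.3 and (3.6) yield $b\ge\sum_j(\log m_j-C)$. By (3.4) the proof is complete.

PROPOSITION 3.4. *For the Poisson family and each $n$, there is a procedure with memory $(1+o(1))\log^2n/(2\log\log n)$ and $\sup_{\boldsymbol\theta}T_n=O(n^{-1}\log^4n)$.*

PROOF. Let $k=\lceil\log n\rceil$, and let $N_i(x)$ be the number of observations before stage $i$ which equal $x$. For $x<k$ use Gilliland's rule

$$\varphi_i^*(x)=\min\{\beta,\ (x+1)N_i(x+1)/N_i(x)\},$$

with value 0 if $N_i(x)=0$. For $x\ge k$ use 0. Stop the counter for $x\le k$ when it reaches $\lceil6(n\beta^x/x!+\log n)\rceil$. The memory bound follows from (3.3). By the Chernoff bound and the Poisson tail, stopped counters and observations $x\ge k$ contribute $O(1/n)$ to $T_n$.

Put $F_i=\sum_{t\le i}p_{\theta_t}$. For $x<k$ with $F_i(x)>0$,

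$$F_i(x)|\varphi_i^*(x)-\psi_i(x)|\le k|N_i(x+1)-F_i(x+1)|+\beta|N_i(x)-F_i(x)|.$$

Also $E(N_i(x)-F_i(x))^2\le2F_i(x)$ and $F_i(x+1)\le\beta F_i(x)$. Thus $E(\varphi_i^*(x)-\psi_i(x))^2\le Ck^2/(1+F_i(x))$. It remains to note that $\sum_ip_{\theta_i}(x)/(1+F_i(x))\le\log(1+n)$ and to sum over $x<k$.

We now collect the results.

THEOREM 3.1. *Uniformly in $n\ge L^C/\epsilon$, we have $b(\epsilon,n)=H(\epsilon)+O(L\log L)$ under* (D), *and $b(\epsilon,n)=H(\epsilon)+O(L^{3/2}\log L)$ under* (N). *The lower bounds hold for every $n$.*

PROOF. Apply Theorem 2.2 and Proposition 3.1.

THEOREM 3.2. *For Poisson means in $[0,\beta]$ and for normal means in $[-\beta,\beta]$,*

$$b(\epsilon,n)\sim L^2/(4\log L)$$

*uniformly in $n\ge L^C/\epsilon$, and* (1.4) *holds. For the negative binomial family with $\beta<1$, $b(\epsilon,n)$ has exact order $L^2$ in the same range.*

PROOF. The statements about $b(\epsilon,n)$ follow from Theorem 3.1 and Proposition 3.2. Inverting $b\sim L^2/(4\log L)$ gives $L\sim(2b\log b)^{1/2}$. So for fixed $0<\delta<1$, the regret $\exp(-(1-\delta)\min\{\log n,(2b\log b)^{1/2}\})$ is attainable for large $n$ and $b$, while for large $b$ the regret $\exp(-(1+\delta)(2b\log b)^{1/2})$ is attainable for no $n$. Finally $V(n,b)\ge c/n$, because $R(G_n)=0$ on constant sequences and the maximum risk at the first stage is bounded away from zero.

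THEOREM 3.3. *For Poisson means in $[0,\beta]$ and for normal means in $[-\beta,\beta]$, every procedure with $\sup_{\boldsymbol\theta}T_n\le\epsilon$ at some $n\ge1/\epsilon$ has memory at least $(2-o(1))H(\epsilon)$. In the Poisson case the factor 2 is attained for $\epsilon=Cn^{-1}\log^4n$.*

PROOF. Combine Propositions 3.2, 3.3 and 3.4.

3.3. *Remarks.* When the $\theta_i$ are independent with common distribution $G$, (2.9) shows that the procedure of Theorem 2.2 estimates $\psi_G$ with average mean square error at most $\epsilon$. For Poisson and normal means, estimating the Bayes response therefore takes memory $(1+o(1))H(\epsilon)$ in the empirical Bayes problem and asymptotically at least twice as much in the compound problem. Attaining the envelope takes $(1+o(1))H(\epsilon)$ in both, since the proof of Theorem 2.2(a) uses only (2.9).

The lower bounds allow the procedure to know the stage number at no cost. The upper bound in Theorem 2.2 does not need this allowance, because a clock modulo $N$ adds only $O(L)$ to the memory.

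Our bounds on $D_n$ are one-sided, whereas Gilliland's apply to $|D_n|$. The proof of Theorem 2.1 uses the assumption that the parameters do not react to the procedure's random choices. Only what is carried from one stage to the next is counted as memory. We make no claim about the cost of computing $Q_\sigma$, and the exponent of $L$ in the condition on $n$ has not been optimized.

We have not determined the constant in $H(\epsilon)$ for the negative binomial family, nor shown that the factor 2 in Theorem 3.3 is attained for the normal family.
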